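# Reachability Properties of the Nelder–Mead Simplex Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nelder–Mead algorithm changes a simplex by reflecting, expanding or contracting one vertex at a time. This paper asks which simplices these moves, with the standard coefficients, can reach from a given one. Every shape can be reached approximately: in each dimension $n\ge2$ there is a $C^\infty$ strictly convex function on which a single run comes arbitrarily close to every shape. Exact reachability depends on the arithmetic of $n$. In dimension 3, a tetrahedron can be reached by a sequence of moves if and only if its vertices have barycentric coordinates in $\mathbb Z[1/6]$ and its volume is a power of 2 times the initial volume. For $n=6$ and $n=2^k\pm1$, the analogous conditions together with congruences decide reachability. No such description exists when $n=2$ or when 4 divides $n$. In dimension 2 the reachable triangles are classified by paths in a tree. When 4 divides $n$, the initial simplex and the last point accepted in a run without shrinks determine the run, up to merging consecutive moves of the same vertex.

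## 1. Introduction

The Nelder–Mead (NM) algorithm [12] is among the most heavily used methods for minimizing a function of $n$ variables without derivatives. Its distinctive feature is a simplex that changes shape. A pattern search method [18] draws its steps from a fixed pattern on a lattice. An NM simplex is instead stretched and compressed in directions that depend on the whole preceding run.

Theoretical work has concentrated on convergence. Lagarias, Reeds, Wright and Wright [9] studied strictly convex functions with bounded level sets. For the standard method they proved convergence to the minimizer in dimension 1 and collapse of the simplex in dimension 2. McKinnon [11] showed that in dimension 2 the limit need not be a minimizer. Lagarias, Poonen and Wright [8] proved convergence in the plane, without expansions, for $C^2$ functions with positive definite Hessian and bounded level sets. Gao and Han [7] obtained descent estimates, and Galántai [6] studied convergence through infinite products of the matrices that represent the moves.

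Less is known about what the moves can do. The last section of [9] suggests, without proof, that they can bring any simplex arbitrarily close to any shape. The same paper uses two exact features of the moves. In dimension 1 they preserve a lattice structure, and in dimension 2 certain patterns of five moves return to an earlier vertex. These observations lead to a question that does not appear to have been studied: *exactly which simplices can the moves reach?*

There is an obvious necessary condition. With the standard coefficients, the barycentric coordinates of all vertices lie in $\mathbb Z[1/2n]$, and the volume changes by a power of 2. We call a simplex satisfying these conditions *admissible*. Our approach is to regard the moves as generators of a matrix group and to compare it with the group of all admissible transformations. The main results, all for the standard coefficients, are:

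1. For $n\ge2$, the shapes that the algorithm can produce, with arbitrary objective functions and with shrinks allowed, are exactly the shapes of the simplices reachable by moves (Theorem 3.1).
2. For $n\ge2$ and any initial simplex, there is a $C^\infty$ strictly convex function with bounded level sets on which the shapes in one run are dense (Theorem 3.2). This proves the suggestion of [9] in a stronger form.
3. In dimension 2, a reachable triangle is determined, up to translation and a half-turn, by the lattice its edges span, even if that lattice is known only up to scale. This gives a complete test for reachability (Theorem 4.1).
4. In dimension 3, every admissible simplex is reachable. For $n=6$ and $n=2^k\pm1\ge3$, reachability of an admissible simplex is decided by congruences (Theorem 5.1).
5. When 4 divides $n$, the only identities among the moves come from merging consecutive moves of one vertex. Distinct reachable simplices have distinct shapes, and there is again a complete test (Theorem 6.1).

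In dimension 1 every admissible interval is plainly reachable, so these results cover all $n\le9$. They do not cover every dimension; the first case left open is $n=10$. Note also that Result 4 concerns sequences of moves. Result 1 transfers it to actual runs only at the level of shapes, and without convexity.

The closest earlier work comes from geometry. On a regular simplex, an NM reflection is the mirror reflection in a face. Świerczkowski [16] proved that a chain of regular tetrahedra cannot close up, and for $n\ge3$ the face reflections generate a free product [5]; see also [10]. Lemma 3.1 adapts the denominator argument used for that problem. Results 4 and 5 show that adding expansions and contractions destroys this freeness in dimension 3 but preserves it in dimension 4. Density of shapes under barycentric subdivision was proved by Bárány, Beardon and Carne [1] in the plane and by Schwartz [13] in space, and we borrow their use of an elliptic element of infinite order. Proving finite index by first finding unipotent elements is a standard strategy; see, for example, [15].

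Section 2 describes the algorithm, and Section 3 treats general dimensions. Sections 4, 5 and 6 analyze dimensions 2, 3 and 4, the last two together with their infinite families. Section 7 lists open problems.

## 2. The Nelder–Mead Algorithm

Throughout, $n\ge2$, $N=n+1$, and $\Delta_0$ is a nondegenerate simplex in $\mathbb R^n$. The coefficients of reflection, expansion, contraction and shrinkage are $1,2,\frac12,\frac12$.

### 2.1. Statement of the algorithm

The vertices $x_1,\dots,x_N$ carry fixed *labels*, and a new vertex inherits the label of the one it replaces. With $c_i$ the centroid of the vertices other than $x_i$, put
$$x_i(\lambda)=c_i+\lambda(x_i-c_i).$$
A *move* at label $i$ replaces $x_i$ by $x_i(\lambda)$. Its *multiplier* $\lambda$ is $-1$ (reflection), $-2$ (expansion), $-\frac12$ (outside contraction) or $\frac12$ (inside contraction).

We use the algorithm as specified in [9]. Let $f_{(1)}\le\dots\le f_{(N)}$ be the vertex values, let $i$ be the label of the worst vertex, and let $f_r=f(x_i(-1))$.

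1. If $f_{(1)}\le f_r<f_{(n)}$, accept the reflection.
2. If $f_r<f_{(1)}$, accept the expansion when $f(x_i(-2))<f_r$, and the reflection otherwise.
3. If $f_{(n)}\le f_r<f_{(N)}$, accept the outside contraction when $f(x_i(-\frac12))\le f_r$, and shrink otherwise.
4. If $f_r\ge f_{(N)}$, accept the inside contraction when $f(x_i(\frac12))<f_{(N)}$, and shrink otherwise.

A *shrink* moves all vertices halfway toward the best one. It is not counted as a move. Tie-breaking rules will play no role.

A simplex is *reachable* if, up to relabeling, it is obtained from $\Delta_0$ by a finite sequence of moves at arbitrary labels. Two simplices have the same *shape* if, as sets, they differ by a map $x\mapsto tx+b$ with $t>0$. We topologize shapes by normalizing the centroid and the volume. Rotations are not factored out, so density in this space implies density among similarity classes.

### 2.2. Matrix notation

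Write a simplex as the $n\times N$ matrix of its vertices. Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$, let $\mathbf 1$ be their sum, and let $d_i=e_i-\frac1n\sum_{j\ne i}e_j$. A move takes $\Delta$ to $\Delta S_i(\lambda)$, where
$$S_i(\lambda)=I+(\lambda-1)d_ie_i^T,\qquad S_i(\lambda)S_i(\mu)=S_i(\lambda\mu),\qquad\det S_i(\lambda)=\lambda .$$
For $j\ne i$ we have $S_i(\lambda)e_j=e_j$ and
$$\begin{aligned}
e_i^TS_i(\lambda)&=\lambda e_i^T, & e_j^TS_i(\lambda)&=e_j^T-\tfrac{\lambda-1}{n}e_i^T,\\
S_i(\lambda)d_i&=\lambda d_i, & S_i(\lambda)d_j&=d_j-\tfrac{\lambda-1}{n}d_i .
\end{aligned}\tag{2.1}$$

The products of the four multipliers form the group $U=\{\pm2^k:k\in\mathbb Z\}$, so every move can be undone by moves. Let $G$ be the group generated by the permutation matrices and the $S_i(\lambda)$ with $\lambda\in U$. Conjugation by a permutation merely changes the label of a move. Hence the reachable simplices are exactly the $\Delta_0M$ with $M\in G$. The columns of $M$ are the barycentric coordinates of the vertices relative to $\Delta_0$.

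Put $D=\mathbb Z[1/2n]$. Then $G$ is a subgroup of
$$\mathcal A=\{M\in D^{N\times N}:\ \mathbf 1^TM=\mathbf 1^T,\ \det M\in U\},$$
and the admissible simplices are the $\Delta_0M$ with $M\in\mathcal A$. We say that reachability is *decided by congruences* if, for some integer $q\ge1$, the group $G$ contains every $M\in\mathcal A$ with $M\equiv I \pmod{qD}$. In that case $G$ has finite index in $\mathcal A$, and membership of $M\in\mathcal A$ in $G$ depends only on $M$ modulo $q$.

A *word* is a sequence of letters $(i_1,\lambda_1),\dots,(i_s,\lambda_s)$ with $\lambda_j\in U$. It is *reduced* if no $\lambda_j$ equals 1 and consecutive labels differ. Merging consecutive letters with the same label, and deleting trivial letters, turns any sequence of moves into a reduced word with the same product.

For distinct labels $i,j,k$, define the *shear*
$$X_i^{jk}(t)=I+t(e_j-e_k)e_i^T.$$
It adds $t(x_j-x_k)$ to the vertex $x_i$.

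## 3. Properties of the Nelder–Mead Moves

### 3.1. General results

Our first result shows that $G$ describes exactly the shapes available to the algorithm.

**Theorem 3.1. (Shapes produced by the algorithm.)** *A shape occurs in the run from $\Delta_0$ for some $f:\mathbb R^n\to\mathbb R$ if and only if it is the shape of a reachable simplex. The function $f$ can be taken to be a polynomial.*

**Proof.** A shrink preserves shape, and moves commute with affine maps. This gives the "only if" part.

Conversely, fix a sequence of moves. An inside contraction is an outside contraction followed by a reflection, so we may assume that all multipliers are negative. We make the algorithm perform these moves with shrinks in between, assigning function values as they are requested and keeping them distinct. This is legitimate provided that every requested point is new. Polynomial interpolation of the finitely many values then finishes the proof.

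*Phases.* An *$(a,b)$-phase* is a nonempty sequence of iterations in which label $a$ is best, label $b$ is worst, and Step 3 ends in a shrink. The points it requests lie on $n+2$ distinct rays from $x_a$. There are $n$ *edge rays*, and two *trial rays* through $x_b(-1)$ and $x_b(-\frac12)$. On the trial rays, barycentric coordinate $b$ is negative and all coordinates outside $\{a,b\}$ are positive.

Each iteration requests one point on each ray, at half the previous distance, so a phase never repeats one of its own points. We can therefore begin the run with a phase of any length. At the last shrink of a phase we may impose any ordering of the labels, since $n$ vertices receive new values.

Let $\Delta$ be the last simplex of an $(a,b)$-phase, and use barycentric coordinates relative to $\Delta$. Both continuations below stay within $10\operatorname{diam}\Delta$ of $x_a$. By prolonging the phase, we arrange that this ball contains no point evaluated before the phase except $x_a$. It then suffices to avoid $x_a$ and the points of the phase itself. Those that are not vertices of $\Delta$ have a negative coordinate at $a$ or $b$. None has a negative coordinate elsewhere.

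*(i) A switch.* For any $c\ne a$, make $c$ best and $a$ worst, and start a $(c,a)$-phase. The points requested on its edge rays lie in $\Delta$ and are not vertices, so they are new. The points requested on its trial rays have positive coordinates at all labels other than $a$. Since $n\ge2$, no point of the old phase has this property.

*(ii) A move.* For $i\notin\{a,b\}$, make $i$ worst. Assign values so that the desired move at $i$ is accepted and the new vertex is best. Then start an $(i,b')$-phase, where $b'$ is the new worst label. Every point requested in the move or in the new phase has negative coordinate $i$, so it differs from the old points. The rejected trial point of the move has equal coordinates at all labels other than $i$, also relative to the new simplex. It therefore lies on none of the rays of the new phase.

If the next desired label is $b$, a switch with $c\notin\{a,b\}$ permits (ii). If it is $a$, one preliminary switch reduces to that case. Thus all the moves can be performed. ∎

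We next record an arithmetic property of words. For a prime $p$, let $|\cdot|_p$ be the $p$-adic absolute value. Let $\|\cdot\|_p$ be the largest $p$-adic absolute value of an entry of a rational vector or matrix. Put $\theta(\lambda)=|(1-\lambda)/n|_p$.

**Lemma 3.1. (Growth of denominators.)** *Consider a nonempty reduced word with product $M=S_{i_1}(\lambda_1)\cdots S_{i_s}(\lambda_s)$. Assume that either*

*(a) $p=2$ and $4\mid n$, or*

*(b) $p$ is an odd prime dividing $n$ and every $\lambda_j\in\{-1,\frac12\}$.*

*Then every $\theta(\lambda_j)\ge2$, the last vertex satisfies*
$$\|Me_{i_s}\|_p=\theta(\lambda_1)\cdots\theta(\lambda_s),$$
*and all other columns of $M$ have strictly smaller norm.*

**Proof.** In both cases
$$\theta(\lambda_j)\ge2\max(1,|\lambda_j|_p).\tag{3.1}$$
In case (a) this holds because $|1/n|_2\ge4$ and $|1-\lambda|_2\ge\frac12\max(1,|\lambda|_2)$ for $\lambda\in U\setminus\{1\}$. In case (b), $\lambda_j$ and $1-\lambda_j$ are $p$-adic units.

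For $s=1$ the conclusion follows directly from (3.1). At each later letter, the new column is $\lambda y+\frac{1-\lambda}{n}z$, where $y$ is the replaced column and $z$ is the sum of the others. Since the word is reduced, $z$ includes the previous last vertex $v$. By induction $v$ is the unique column of largest norm. The ultrametric inequality gives $\|z\|_p=\|v\|_p>\|y\|_p$, and then (3.1) shows that the new column has norm $\theta(\lambda)\|v\|_p$. ∎

Every $n\ge3$ is divisible by 4 or by an odd prime. Hence, for $n\ge3$, the lemma applies to all reduced words in reflections and inside contractions.

### 3.2. Results for strictly convex functions

Strict convexity excludes shrinks [9, Lemma 3.5], so the construction in Theorem 3.1 is no longer available. Nevertheless, every shape can still be approximated.

**Theorem 3.2. (A run with dense shapes.)** *For every $n\ge2$ and every nondegenerate $\Delta_0$, there is a $C^\infty$ strictly convex function $f$ with bounded level sets such that the NM simplices $\Delta_k$ converge to the minimizer of $f$ and their shapes are dense in the space of shapes. No expansion is ever tried.*

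The proof uses two lemmas, one to choose the moves and one to construct the function. By affine invariance [9, Lemma 3.2], assume that $\Delta_0$ is regular, with unit edges and $x_1=0$. Let $u_i$ be the unit vector along $x_i-c_i$ in $\Delta_0$, so that $u_i^Tu_j=-1/n$ for $i\ne j$. Put
$$T_i(\lambda)=I+(\lambda-1)u_iu_i^T.$$
On $\Delta_0$, a move at $i$ is the affine map with linear part $T_i(\lambda)$ that fixes the opposite face. Since moves commute with affine maps, a word $w$ produces a translate of $A_w\Delta_0$, where
$$A_w=T_{i_1}(\lambda_1)\cdots T_{i_s}(\lambda_s).$$
Write $\hat A=|\det A|^{-1/n}A$.

For $n=2$, call a word *permitted* if it consists of inside contractions. For $n\ge3$, call it permitted if it is reduced, avoids label 1, and consists of reflections and inside contractions.

**Lemma 3.2.** *Every permitted word has permitted extensions $w$ with $\hat A_w$ arbitrarily close to any given element of $SL_n(\mathbb R)$.*

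**Proof.** Let $\Sigma$ be the closed semigroup generated by the normalized matrices of the permitted letters, and write $C_i=T_i(\frac12)$. We use the standard fact that $SO(n)$ is a maximal closed subgroup of $SL_n(\mathbb R)$. (It is its own normalizer and acts irreducibly on the traceless symmetric matrices.)

*Case 1: $n=2$.* Let $\Omega$ be the rotation of order 3 with $\Omega u_1=u_2$. Then $\hat C_1\hat C_2\hat C_3=(\hat C_1\Omega)^3$. The matrix $\hat C_1\Omega$ has determinant 1 and trace $-3/\sqrt8$, which lies in $(-2,2)$ and is not an algebraic integer. It is therefore conjugate to a rotation of infinite order.

It follows that $\Sigma$ contains a conjugate of $SO(2)$, including $(\hat C_1\hat C_2\hat C_3)^{-1}$. Thus $\hat C_1^{-1}\in\Sigma$, and by symmetry $\Sigma$ is a group. It is unbounded, so it equals $SL_2(\mathbb R)$.

*Case 2: $n\ge3$.* For distinct $a,b\ge2$, the product $T_a(-1)T_b(-1)$ rotates the plane of $u_a,u_b$ through $2\arccos(1/n)$. It has infinite order because $2/n$ is not an algebraic integer. The Lie algebra of the closed group generated by the permitted reflections therefore contains all $u_au_b^T-u_bu_a^T$. Since $u_2,\dots,u_N$ is a basis, that group is $O(n)$.

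Consequently $\Sigma$ contains the normalized contraction along every direction. The product of these over an orthonormal basis is $I$, so each has an inverse in $\Sigma$. Thus $\Sigma$ is a group, and by maximality it contains all matrices of determinant $\pm1$.

It remains to keep consecutive labels distinct. Between letters with labels $i$ and $j$, insert a positive power of $T_a(-1)T_b(-1)$, where $a,b\ge2$, $a\ne i$ and $b\notin\{a,j\}$. Such powers can be chosen arbitrarily close to $I$. ∎

The next lemma is a simple instance of convex interpolation of nested sets; see [3] for much finer results.

**Lemma 3.3.** *Let $K_0\supseteq K_1\supseteq\cdots$ be compact convex sets with intersection $\{x_*\}$, and let $F_k$ be a finite set disjoint from $K_k$. There is a $C^\infty$ strictly convex function $f$, with bounded level sets and minimizer $x_*$, such that $f(y)>\max_{K_k}f$ for all $k$ and all $y\in F_k$.*

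**Proof.** Choose a smooth $\varphi$ that vanishes on $(-\infty,0]$ and has $\varphi',\varphi''>0$ on $(0,\infty)$. Write $K_k$ as a countable intersection of closed balls with centers $a_j$ and radii $r_j$. Set
$$g_k(x)=\sum_j\eta_j\,\varphi(|x-a_j|^2-r_j^2),$$
with $\eta_j>0$ small enough for convergence in $C^\infty$ on compact sets. Then $g_k$ is convex and vanishes on $K_k$. Outside $K_k$ it is positive and has positive definite Hessian.

Let $f=\sum_k\varepsilon_kg_k$. Choose the $\varepsilon_k>0$ to decrease so fast that the series converges in the same sense and
$$\sum_{j>k}\varepsilon_j\max_{K_0}g_j<\varepsilon_kg_k(y)\qquad(y\in F_k).$$
The terms with $j\le k$ vanish on $K_k$, which gives the required inequalities. The Hessian of $f$ is positive definite except at $x_*$, so $f$ is strictly convex. Its unique minimizer is $x_*$, so its level sets are bounded. ∎

**Proof of Theorem 3.2.** Applying Lemma 3.2 repeatedly gives an infinite permitted word whose normalized partial products $\hat A_k$ accumulate at every point of $SL_n(\mathbb R)$. The corresponding simplices $\Delta_k$ have dense shapes. Since the $\hat A_k$ are unbounded, the word contains infinitely many contractions, and $\det A_k\to0$. Along a subsequence $\hat A_k\to I$, and along it $A_k\to0$.

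For $n=2$, let $E_k$ be the solid triangle $\Delta_k$. For $n\ge3$, the vertex $x_1=0$ is never moved, and we let $E_k$ be the image of the closed unit ball under $A_k$. These ellipsoids are nested because each permitted $T_i(\lambda)$ has operator norm 1. They play the role of the quadratic size measure in [9, Lemma 5.1]. In both cases $\Delta_k\subseteq E_k$, and the $E_k$ decrease to a point $x_*$. For $n\ge3$ this point is $x_1$.

Let $V_k$ be the compact set consisting of $x_*$ and the vertices of all $\Delta_j$ with $j\ge k$. Let $K_k\subseteq E_k$ be its convex hull. Let $z_k$ be the vertex discarded at step $k$. If step $k$ is a contraction, let $y_k$ be the corresponding reflection point. We claim that
$$z_k\notin K_{k+1},\qquad y_k\notin K_k.\tag{3.2}$$

For $n=2$ this is clear, since $K_k=\Delta_k$. For $n\ge3$, both points lie on the boundary of the ellipsoid $E_k$ and so are extreme points of it. It suffices to show that $z_k\notin V_{k+1}$ and $y_k\notin V_k$.

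Apply Lemma 3.1 in barycentric coordinates relative to $\Delta_k$. Every vertex created from step $k$ on has norm greater than 1, so none equals $z_k$. The point $y_k$ has norm $|2/n|_p$. It is neither a vertex of $\Delta_k$ nor the contraction point, which has norm $|1/2n|_p\ge|2/n|_p$. All later vertices have strictly larger norm. This proves (3.2).

Apply Lemma 3.3 with $F_k$ consisting of $z_{k-1}$ and $y_k$, whenever these are defined. We check by induction that the algorithm follows the word. The value $f(z_k)$ exceeds the values at all vertices of $\Delta_{k+1}$, so $z_k$ is the unique worst vertex of $\Delta_k$.

If step $k$ is a contraction, then $f(y_k)>f(z_k)$. The inside contraction is therefore tried and accepted.

If step $k$ is a reflection, then $n\ge3$ and the next label is different. Hence $z_{k+1}$ is a vertex of $\Delta_k$ other than $z_k$, and the reflection point is a vertex of $\Delta_{k+2}$. Thus
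$$f_{(1)}=f(x_*)<f_r<f(z_{k+1})\le f_{(n)},$$
and the reflection is accepted in Step 1. ∎

## 4. Reachability in Dimension 2

Take $\Delta_0$ to have vertices $(0,0),(1,0),(0,1)$. Here $D=\mathbb Z[1/2]$, and admissible triangles have vertices in $D^2$.

### 4.1. Special properties in two dimensions

Call two admissible triangles *equivalent* if, as sets, they differ by a map $x\mapsto\pm x+b$ with $b\in D^2$. In the plane, a reflection is a half-turn about the midpoint of an edge, so it preserves the equivalence class. A letter with multiplier $\pm2^k$ therefore acts on classes as a *stretch of exponent $k$*: it keeps one edge vector $\pm a$ and multiplies the corresponding median by $2^k$.

A *code* is a finite sequence of stretches, starting from $\Delta_0$, in which all exponents are nonzero and consecutive stretches keep different edges. Stretches that keep the same edge can be merged, so every reachable class is produced by a code.

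The *edge lattice* $\Lambda(\Delta)$ is the $\mathbb Z$-span of the edge vectors. For an admissible triangle it has the form $g\mathbb Z^2$ with $g\in GL_2(D)$. Consider all lattices of this form up to scaling by powers of 2. Join two of them when they have representatives with one of index 2 in the other. The resulting graph $\mathcal T$ is the 3-regular tree of $PGL_2(\mathbb Q_2)$ [14, Chapter II, §1.1]. We take $\mathbb Z^2$ as its root.

### 4.2. Classification of reachable triangles

**Theorem 4.1. (Reachability for $n=2$.)**

1. *An admissible triangle $\Delta$ is reachable if and only if its class is produced by a code. The code is unique and can be read from the geodesic in $\mathcal T$ from the root to $\Lambda(\Delta)$.*
2. *Reachable triangles with proportional edge lattices are equivalent. In particular, reachable triangles of the same shape are translates of each other.*
3. *Among the vertices of $\mathcal T$ at distance $r$ from the root, the fraction that come from reachable triangles is $\frac14+O(2^{-r/2})$.*
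4. *The group $G$ has infinite index in $\mathcal A$, so reachability is not decided by congruences.*

We first deal with translations and then relate codes to paths.

**Lemma 4.1.** *A triangle equivalent to a reachable triangle is reachable.*

**Proof.** Let $B$ be the set of $b$ for which $\Delta_0+b$ is reachable. Moves are reversible and commute with translations. Hence $B$ is a group, and it is unchanged if $\Delta_0$ is replaced by any reachable triangle.

Reflecting $x_i$ and then $x_k$ translates a triangle by $x_j-x_i$, where $j$ is the third label. So $B$ contains the edge vectors of every reachable triangle. It thus contains $\mathbb Z^2$. By repeated inside contraction of a single vertex, it also contains $2^{-k}(1,1)$ and $2^{-k}(-2,1)$ for all $k\ge0$. Therefore $B\supseteq\mathbb Z^2+3D^2=D^2$. A single reflection supplies the half-turn. ∎

**Lemma 4.2.** *A code with exponents $k_1,\dots,k_s$ defines a geodesic in $\mathcal T$, of length $\sum_j(|k_j|+2)$, from the root to the final edge lattice. This geodesic determines the code.*

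**Proof.** Consider a triangle with edge $a=x_j-x_l$ and doubled median $m=x_j+x_l-2x_i$. Writing $\langle\ \rangle$ for the $\mathbb Z$-span, we have
$$\Lambda=\langle a,\tfrac12(a+m)\rangle,\qquad \mathbb Za+2\Lambda=\langle a,m\rangle .$$
The three edges represent the three nonzero classes of $\Lambda/2\Lambda$. Hence $a\mapsto\mathbb Za+2\Lambda$ is a bijection from the edges of the triangle to the neighbors of $\Lambda$ in $\mathcal T$.

A stretch of exponent $k\ne0$ that keeps $a$ gives the lattice $\Lambda'=\langle a,\frac12(a+2^km)\rangle$. Associate with it the path
$$\Lambda,\ \langle a,m\rangle,\ \langle a,2^{\pm1}m\rangle,\ \dots,\ \langle a,2^km\rangle,\ \Lambda',\tag{4.1}$$
of length $|k|+2$. The lattices $\langle a,2^hm\rangle$, $h\in\mathbb Z$, form a line in $\mathcal T$. Neither $\Lambda$ nor $\Lambda'$ is on this line, because each contains a vector with $a$-component $a/2$ but does not contain $a/2$. So (4.1) does not backtrack.

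The path enters $\Lambda'$ from the neighbor belonging to the edge $a$. The next stretch in a code keeps a different edge, so its path leaves through a different neighbor. The concatenated path has no backtracking and is therefore a geodesic.

The first step of this geodesic identifies $\pm a$, and hence the line. The vertex at which it leaves the line identifies $k_1$, and hence the next class. Repeating this recovers the code. ∎

**Proof of Theorem 4.1.** Part 1 follows from the two lemmas and uniqueness of geodesics in a tree.

For part 2, a constant of proportionality between two edge lattices is a unit of $D$, that is, $\pm2^k$. The lattices thus define the same vertex of $\mathcal T$, and the triangles have the same code. Equivalent triangles have equal area, which gives the assertion about shapes.

For part 3, we count codes by the length of their geodesics. There are three choices of edge for the first stretch and two for each later one. With $y=\sum_{k\ne0}z^{|k|+2}=2z^3/(1-z)$, the generating function is
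$$1+\frac{3y}{1-2y}=1+\frac{6z^3}{(1-2z)(1+z+2z^2)}.$$
The roots of $1+z+2z^2$ have modulus $2^{-1/2}$, so the coefficient of $z^r$ is $\frac38\,2^r+O(2^{r/2})$. There are $\frac32\,2^r$ vertices at distance $r\ge1$.

For part 4, let $t$ be a nonzero integer. The triangle $\Delta_0X_1^{23}(t)$ has edge lattice $\mathbb Z^2$. It has edge vectors $(1-t,t)$ and $(-t,1+t)$, so it is not equivalent to $\Delta_0$. By part 2, $X_1^{23}(t)\notin G$. The integer shears therefore lie in distinct cosets of $G$. ∎

The resulting test is explicit. Scale $\Lambda(\Delta)$ to a sublattice $\Lambda\subseteq\mathbb Z^2$ with cyclic quotient of order $2^r$. The geodesic consists of the lattices $\Lambda+2^j\mathbb Z^2$, $0\le j\le r$. Decode it as in Lemma 4.2, rejecting $\Delta$ if it stops partway through a path (4.1). Otherwise compare $\Delta$ with the one class obtained.

**Corollary 4.1.** *In a run on a strictly convex function on $\mathbb R^2$ with bounded level sets, each shape occurs only finitely many times.*

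**Proof.** There are no shrinks, and the areas tend to zero [9, Lemmas 3.5 and 5.2]. By Theorem 4.1(2), the shape determines the area. ∎

Thus such a run never settles into a finite set of rescaled patterns, in contrast with dimension 1.

## 5. Reachability in Dimension 3 and Related Dimensions

**Theorem 5.1. (Reachability for $n=3$, $n=6$ and $n=2^k\pm1$.)**

1. *If $n=3$, then $G=\mathcal A$. A tetrahedron is reachable if and only if its vertices have barycentric coordinates in $\mathbb Z[1/6]$ and its volume is $2^k\operatorname{vol}(\Delta_0)$ for some $k\in\mathbb Z$.*
2. *If $n=6$, or if $n\ge3$ has the form $2^k\pm1$, then reachability is decided by congruences.*

The source of this result is a cancellation. In dimension 3, expanding $x_2$ gives $x_1+x_3+x_4-2x_2$. An outside contraction of $x_1$ then gives $x_3+x_4-x_2$, which does not involve $x_1$. We show that such a cancellation produces a shear, and that one shear produces many.

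### 5.1. Shears

Assume $n\ge3$, and let
$$J=\{t\in D:\ X_i^{jk}(t)\in G\}.$$
This set does not depend on the distinct labels $i,j,k$, because $G$ contains the permutations. We repeatedly use the identity
$$(I+vw^T)(I+v'w'^T)=I+vw^T+v'w'^T\qquad\text{when }w^Tv'=0.$$

**Lemma 5.1.** *The set $J$ is an ideal of $D$. For $s,t\in J$ and $j\ne k$, the translation $I+st(e_j-e_k)\mathbf 1^T$ belongs to $G$.*

**Proof.** Clearly $J$ is an additive group. Let $i,j,k,l$ be distinct labels. By (2.1),
$$S_i(2)\,X_i^{jk}(t)\,S_i(\tfrac12)=X_i^{jk}(t/2),\qquad S_l(\tfrac12)\,X_i^{jk}(t)\,S_l(2)=X_i^{jk}(t)\,X_l^{jk}(-t/n).$$
So $J$ is closed under division by 2 and by $n$, and is an ideal.

Now let $Y=X_j^{il}(s)X_k^{il}(s)=I+s(e_i-e_l)(e_j+e_k)^T$. It fixes $e_j-e_k$, and $e_i^TY=e_i^T+s(e_j+e_k)^T$. Hence
$$Y^{-1}X_i^{jk}(t)\,Y\,X_i^{jk}(-t)=I+st(e_j-e_k)(e_j+e_k)^T.$$
Multiplying by $X_h^{jk}(st)$ for all $h\notin\{j,k\}$ gives the translation. ∎

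**Lemma 5.2. (A cancellation gives a shear.)** *Suppose that $H\in G$, a transposition matrix $P$, and $\kappa=\pm1$ satisfy*
$$e_1^THP=\kappa\,e_1^TH.$$
*Put $\delta=\kappa HPH^{-1}d_1$. Then $\delta_j-\delta_k\in J$ for all $j,k\ne1$. If $\delta\ne d_1$, then $J\ne0$.*

**Proof.** The involution $Q=HPH^{-1}\in G$ satisfies $e_1^TQ=\kappa e_1^T$. Thus $QS_1(2)Q=I+\delta e_1^T$ and $\delta_1=1$. Put $\psi=\delta-d_1$, so that $\psi_1=0$. Then $G$ contains
$$Z=S_1(\tfrac12)\,QS_1(2)Q=(I-\tfrac12d_1e_1^T)(I+\delta e_1^T)=I+\psi e_1^T.$$
If $P'$ transposes two labels $j,k\ne1$, then
$$ZP'Z^{-1}P'=I+(\psi-P'\psi)e_1^T=X_1^{jk}(\delta_j-\delta_k).$$
Finally, $\mathbf 1^T\psi=0$. So if $\psi\ne0$, its entries $\psi_2,\dots,\psi_N$ are not all equal. ∎

**Lemma 5.3.** *If $n=3$, then $J=D$. If $n=6$ or $n=2^k\pm1\ge3$, then $J\ne0$.*

**Proof.** *Case 1: $n=2^k\pm1$.* Choose $\epsilon=\pm1$ so that $\lambda=1+\epsilon n\in U$. Let $H=S_2(\lambda)$, and let $P$ transpose 1 and 2. By (2.1), $e_1^TH=e_1^T-\epsilon e_2^T$, so Lemma 5.2 applies with $\kappa=-\epsilon$. Again by (2.1),
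$$H^{-1}d_1=d_1+\frac\epsilon\lambda d_2,\qquad \delta=-\epsilon\Big(\lambda-\frac1\lambda\Big)d_2-\frac1\lambda d_1 .$$
Therefore $J$ contains
$$\delta_2-\delta_3=-\epsilon\Big(\lambda-\frac1\lambda\Big)\Big(1+\frac1n\Big)\ne0.$$
For $n=3$, take $\epsilon=-1$ and $\lambda=-2$. The displayed number is then $-2$, a unit of $D$.

*Case 2: $n=6$.* Let $H=S_2(-1)S_3(-\frac12)$, and let $P$ transpose 2 and 3. Then
$$e_1^TH=e_1^T+\tfrac13e_2^T+\tfrac13e_3^T,\qquad H^{-1}d_1=d_1+\tfrac13d_2+\tfrac23d_3 .$$
The first vector is fixed by $P$ and the second is not. Lemma 5.2 applies with $\kappa=1$ and $\delta\ne d_1$. ∎

### 5.2. From shears to congruence subgroups

For part 2 of the theorem we need the following known result.

> If $n\ge3$ and $J$ is a nonzero ideal of $D=\mathbb Z[1/2n]$, then the group generated by the elementary matrices $I+tE_{ij}$ ($i\ne j$, $t\in J$) contains every matrix of $SL_n(D)$ congruent to $I$ modulo $J^2$.

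Indeed, by Tits [17] this group contains the normal closure in $SL_n(D)$ of the elementary matrices of level $J^2$. By Bass, Milnor and Serre [2], that normal closure is the whole congruence subgroup.

**Proof of Theorem 5.1.** Give the hyperplane $\mathbf 1^Ty=1$ the origin $e_N$ and the basis $e_i-e_N$, $1\le i\le n$. This identifies $\mathcal A$ with the group of affine maps
$$y\mapsto Ly+b,\qquad L\in D^{n\times n},\quad\det L\in U,\quad b\in D^n.$$
The shear $X_i^{jN}(t)$ becomes the elementary matrix $I+tE_{ji}$. Thus $G$ contains all elementary matrices of level $J$. By Lemma 5.1 it also contains all translations with entries in $J^2$.

If $n=3$, then $J=D$. The ring $D$ is Euclidean, so elementary matrices generate $SL_3(D)$. Hence $G$ contains every element of $\mathcal A$ of determinant 1. Since $\det S_1(\lambda)=\lambda$, we get $G=\mathcal A$.

In the other cases $J\ne0$, so $J^2=qD$ for a positive integer $q$. By the quoted result, $G$ contains every element of $\mathcal A$ of determinant 1 that is congruent to $I$ modulo $q$. Now let $M\in\mathcal A$ be any matrix with $M\equiv I$. Then $\lambda=\det M\equiv1$, so $S_1(\lambda)\equiv I$. It follows that $MS_1(\lambda)^{-1}\in G$, and so $M\in G$. ∎

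In particular, in dimension 3 a shrink can be reproduced exactly by a sequence of moves. Theorem 4.1(2) shows that this is impossible in dimension 2.

## 6. Reachability in Dimensions Divisible by 4

In these dimensions Lemma 3.1 applies, with $p=2$, to every reduced word. Throughout this section $\|\cdot\|_2$ is the 2-adic norm. The *last vertex* of a nonempty word is the vertex created by its last letter.

**Theorem 6.1. (Reachability for $4\mid n$.)** *Assume that 4 divides $n$.*

1. *Distinct nonempty reduced words have distinct last vertices.*
2. *Distinct reduced words produce simplices of distinct shapes. In particular, the moves generate the free product of $n+1$ copies of $U$.*
3. *For $M\in\mathcal A$, one can decide whether $\Delta_0M$ is reachable, and find its reduced word if it is, by undoing at most $\log_2\|M\|_2$ letters.*
4. *The group $G$ has infinite index in $\mathcal A$, so reachability is not decided by congruences.*

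**Proof.** Let distinct reduced words $w,w'$ produce $\Delta,\Delta'$. We may assume that $w'$ is not an initial segment of $w$. Form $w^{-1}w'$ and cancel the common initial segment. If the two letters that then meet have the same label, merge them; their combined multiplier is not 1. The result is a nonempty reduced word that takes $\Delta$ to $\Delta'$ and ends at the same label as $w'$.

Apply Lemma 3.1 in barycentric coordinates relative to $\Delta$. The last vertex $v$ of $w'$ has norm greater than 1, so it is not a vertex of $\Delta$. This proves part 1.

The edges of $\Delta'$ at $v$ have norm $\|v\|_2$, and its other edges have smaller norm. If $\Delta'$ had the same shape as $\Delta$, all its edges would have the form $t(e_a-e_b)$ for a single rational $t$, and would have equal norms. This proves part 2.

For part 3, suppose that $M$ is the product of a nonempty reduced word, up to the order of its columns. By Lemma 3.1, the last vertex $v$ is the unique column of largest norm. Let $c$ be the centroid of the other columns, let $y$ be the vertex that $v$ replaced, and let $\lambda$ be the last multiplier. The same lemma, applied to the word without its last letter, gives $\|c\|_2>\|y\|_2$; for a one-letter word this is immediate. Since $v-c=\lambda(y-c)$,
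$$|\lambda|_2=\|v-c\|_2/\|c\|_2 .$$
This determines $\lambda$ up to sign.

Undoing the letter with the correct sign reduces $\|M\|_2$ by a factor of at least 2. The wrong sign leaves a final reflection, and so gives a larger norm than the correct sign. Repeating the procedure recovers the word and ends at a permutation matrix. For a general $M\in\mathcal A$, apply the same procedure while the norm exceeds 1. Reject $M$ if a step is undefined or fails to halve the norm, or if the final matrix is not a permutation.

Finally, Lemma 3.1 shows that the only integer matrices in $G$ are the permutations. The integer shears $X_1^{23}(t)$ therefore lie in distinct cosets, which proves part 4. ∎

**Corollary 6.1. (One point determines the run.)** *Assume that 4 divides $n$, and consider a run without shrinks on any function. No shape occurs twice. Moreover, $\Delta_0$ and the most recently accepted point determine the sequence of moves so far, up to merging consecutive moves at the same label. In particular, they determine the current simplex.*

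**Proof.** Each accepted move lowers the sum of the vertex values, so no simplex is repeated. Hence no maximal block of moves at one label has combined multiplier 1. The blocks form a reduced word whose last vertex is the most recently accepted point. Now apply parts 1 and 2 of Theorem 6.1. ∎

## 7. Conclusions and Open Questions

In every dimension $n\ge2$, the standard Nelder–Mead algorithm can approximate every shape, even on a smooth strictly convex function. The exact behavior of its moves differs sharply between neighboring dimensions. In dimension 2, the shape of a reachable triangle determines its size. In dimension 3, only the obvious obstructions to reachability exist. In dimension 4, a single vertex records the reduced history of the run.

Three questions remain.

1. Is reachability decided by congruences for every $n\ge3$ not divisible by 4? We have proved this only for $n=6$ and $n=2^k\pm1$. By Section 5, one cancellation with $\delta\ne d_1$ in Lemma 5.2 would settle any given dimension. The Greenberg–Shalom hypothesis [4] predicts that irreducible discrete subgroups of products of real and $p$-adic groups are lattices, and this makes a positive answer plausible.
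2. Which tetrahedra occur exactly in runs on strictly convex functions? The runs of Theorem 3.1 use shrinks, so Theorem 5.1 does not answer this.
3. The function in Theorem 3.2 is flat to infinite order at its minimizer. Can a run have dense shapes when the Hessian is positive definite everywhere, or when the function is quadratic?
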